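\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{cproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamondsuit$}}{\end{proof}}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}^{n-1}}

\title{Sharp Gaussian isoperimetry for decreasing densities
that are log-concave in $|x|^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a probability measure on $\R^n$, $n\geq2$, whose density is a
non-increasing, log-concave function of $|x|^2$. We find the largest multiple
of the Gaussian isoperimetric profile that lies below the profile of $\mu$.
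It is the one that gives equality for half-spaces through the origin.
Unless $\mu$ is Gaussian, the constant is strictly better than what the
Lipschitz constant of any transport from a Gaussian measure can give.
The proof replaces the largest stretch of the radial transport map by an
average, using a monotonicity formula for isoperimetric hypersurfaces.
\footnote[0]{{\bf Keywords:} isoperimetric profile, radial measure, best constant.}
\end{abstract}

\section{Introduction}
For a Borel probability measure $\mu$ on $\R^n$ and a Borel set $A$, put
\[
\mu^+[A]:=\liminf_{\varepsilon\downarrow0}\frac{\mu[A^\varepsilon]-\mu[A]}{\varepsilon},
\qquad I[\mu](a):=\inf\{\mu^+[A]\mid \mu[A]=a\},
\]
where $A^\varepsilon$ is the open Euclidean $\varepsilon$-neighborhood of $A$.
The function $I[\mu]$ is the {\it isoperimetric profile} of $\mu$.
Let $\gamma_n$ be the standard Gaussian measure and $G$ the distribution
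function of $\gamma_1$. The theorem of Borell~\cite{Bo} and
Sudakov--Tsirel'son~\cite{ST} reads
\[
I[\gamma_n]=I[\gamma_1]=(2\pi)^{-1/2}J,\qquad
J(a):=\exp\left(-G^{-1}(a)^2/2\right).
\]

We assume $n\geq2$ throughout. Write $\mu_n^f$ for the probability measure on
$\R^n$ with density $w_f(x):=f(|x|)/M_n^f$, where $M_n^f$ is the normalizing
constant, and consider two conditions on $f$.
\begin{itemize}
\item[(M)] For some $R_f\in(0,\infty]$, $f$ is positive, continuous and
non-increasing on $[0,R_f)$ and vanishes elsewhere, and $M_n^f<\infty$.
\item[(Q)] $f$ satisfies (M), and $t\mapsto\ln f(\sqrt t)$ is concave on $[0,R_f^2)$.
\end{itemize}
Condition (Q) holds for $\exp(-r^p/p)$ with $p\geq2$, for $[1-r^2]_+^\beta$
with $\beta>0$, and for the uniform density on a ball.
Let $B_r$ be the open ball of radius $r$ about the origin.
If $f$ and $g$ satisfy (M), the relation
\begin{equation}\label{rho}
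\mu_n^f[B_{\rho(r)r}]=\mu_n^g[B_r],\qquad 0<r<R_g,
\end{equation}
defines a function $\rho$, and the map $s_n^\rho(x):=\rho(|x|)x$ pushes
$\mu_n^g$ forward to $\mu_n^f$.

Takatsu~\cite{Ta} combined such maps, for $\mu_n^g=\gamma_n$, with the
Poincar\'e limit. She obtained $I[\mu_n^f]\geq I[\gamma_1]/L_n$, where $L_n$ is
the Lipschitz constant of $s_n^\rho$, together with criteria for
$L_n<\infty$. Under (Q) it turns out that $L_n=\rho(0)$. The constant is thus
decided at the origin, where there is very little mass, and one may ask
{\it which functional of $\rho$ gives the best constant}.
We show that under (Q) it is the Gaussian mean of $1/\rho$ in dimension $n-1$.

The best constant was known for spheres, by Barthe--Maurey~\cite{BM}, and for
balls and a class of measures on the line, by Barthe~\cite{Ba}. The case of
$[1-r^2]_+^\beta$ with $2\beta$ an integer follows from that of spheres by
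projection. These results start from an explicit solution of the isoperimetric
problem, which we do not have under (Q). For radial log-concave measures,
Huet~\cite{Hu} estimated the profile up to constant factors, and
Kolesnikov--Zhdanov~\cite{KZ} studied the minimizers for planar exponential
power laws numerically. Lipschitz transport maps from Gaussian measures have
been studied extensively since Caffarelli~\cite{Ca}; see \cite{FMS}, and
\cite{GCFP} for radial maps.

Let $\Pi:=\{x\in\R^n\mid x_1=0\}$. A half-space through the origin has boundary
measure
\begin{equation}\label{h}
h_n^f:=\int_\Pi w_f\,d\HH=b_n\int_{\R^n}\frac{d\mu_n^f(x)}{|x|},\qquad
b_n:=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)} .
\end{equation}
Our first result compares profiles normalized by this quantity.

\begin{theorem}\label{comp}
Let $f$ satisfy {\rm(Q)} and $g$ satisfy {\rm(M)}. If the function $\rho$
in~\eqref{rho} is non-increasing, then
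\[
\frac{I[\mu_n^f](a)}{h_n^f}\geq\frac{I[\mu_n^g](a)}{h_n^g}
\qquad\text{for all }a\in(0,1).
\]
\end{theorem}

It follows that, under (Q), the Gaussian measure has the smallest normalized
profile and the uniform measure on a ball has the largest. This answers our
question and also bounds the profile from above.

\begin{theorem}\label{main}
Let $f$ satisfy {\rm(Q)}. Then, for all $a\in(0,1)$,
\begin{equation}\label{two}
h_n^f\,J(a)\leq I[\mu_n^f](a)\leq h_n^f\,J(a)^{\frac{n-1}{n+1}} .
\end{equation}
In particular, half-spaces through the origin minimize the boundary measure
among sets of measure $1/2$, and the largest $c$ with
$I[\mu_n^f]\geq c\,I[\gamma_1]$ is
\begin{equation}\label{best}
c_n^f:=\sqrt{2\pi}\,h_n^f=\int_{\R^{n-1}}\frac{d\gamma_{n-1}(y)}{\rho(|y|)},
\end{equation}
where $\rho$ is given by~\eqref{rho} with $\mu_n^g=\gamma_n$.
Unless $\mu_n^f$ is a dilate of $\gamma_n$, the first inequality
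in~\eqref{two} is strict for every $a\neq1/2$.
\end{theorem}

Theorem~\ref{comp} is proved in Section~2. In Section~3 we deduce
Theorem~\ref{main}, and show that under (Q) no map from a Gaussian space of any
dimension improves on $L_n$. Section~4 contains examples, an extension of the
sharp lower bound to certain densities vanishing at the origin, and comments
on (Q).

\section{Comparison under radial maps}
For $f$ satisfying (M) and a set $E$ of locally finite perimeter in $B_{R_f}$,
let $\partial^*E$ be the reduced boundary of $E$ in $B_{R_f}$ and put
\[
P_f(E):=\int_{\partial^*E}w_f\,d\HH .
\]
We use \cite{Ma} for the basic theory of such sets.
Call $f$ {\it regular} if $f(r)=\exp(-\Psi(r^2/2))$ for a smooth function
$\Psi$ on $\R$ with $\Psi'>0$ and $\Psi''\geq0$.
Call $E$ {\it cap symmetric} if, up to a null set, it meets each sphere
$\partial B_r$ in a spherical cap centered at $re_1$, possibly empty or full.
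The following facts are well known.

\begin{proposition}\label{known}
Let $f$ be regular and $a\in(0,1)$. Among sets of $\mu_n^f$-measure $a$, the
functional $P_f$ has a cap symmetric minimizer $E$ whose boundary $\Sigma$ is a
smooth, properly embedded hypersurface. If $\nu$ is its outer unit normal and
$H:=\operatorname{div}_\Sigma\nu$, then
\begin{equation}\label{EL}
H=\lambda+\Psi'(|x|^2/2)\langle x,\nu\rangle\quad\text{on }\Sigma
\end{equation}
for a constant $\lambda$. No component of $\Sigma$ is a sphere about the origin.
\end{proposition}

\begin{proof}
A minimizer exists because the total measure is finite \cite[Section~2]{RCBM}.
Spherical symmetrization does not increase the perimeter inside
$\{x\mid |x|\in K\}$, for any Borel set $K\subset(0,\infty)$
\cite[Theorem~1.1]{CPS}. Applying this to the intersections with large balls,
we may take the minimizer cap symmetric.

Its boundary is smooth outside a closed set of dimension at most $n-8$, and a
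point with a flat tangent cone is a smooth point \cite{Mo},
\cite[Theorem~2.8]{RCBM}. By symmetry, singular points can lie only on the axis
$\R e_1$. A tangent cone at such a point is area-minimizing and invariant under
rotations about the axis. The equator is the only minimal parallel of the unit
sphere, so the cone is a hyperplane. Hence $\Sigma$ is smooth.

Equation~\eqref{EL} is the first variation formula
\cite[Proposition~3.2]{RCBM}. If $\partial B_r$ were a component of $\Sigma$,
the normal velocity equal to $x_1$ on $\partial B_r$ and to $0$ elsewhere would
have mean zero and second variation
\[
-\left(\Psi'(r^2/2)+r^2\Psi''(r^2/2)\right)\int_{\partial B_r}x_1^2\,w_f\,d\HH<0 .
\]
This contradicts minimality \cite[Lemma~3.8 and Theorem~3.10]{RCBM}.
\end{proof}

The next lemma is the main step. It is proved by following the generating curve
of $\Sigma$, a method used for other densities in \cite{KZ,Ch,BBCLT}.

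\begin{lemma}\label{sign}
In Proposition~\ref{known}, we have $H\langle x,\nu\rangle\leq0$ on $\Sigma$.
\end{lemma}

\begin{proof}
The set $-(\R^n\setminus\overline E)$ is a cap symmetric minimizer of measure
$1-a$, and passing to it reverses the signs of $H$, $\langle x,\nu\rangle$ and
$\lambda$. We may therefore assume $\lambda\geq0$.

The plane spanned by $e_1,e_2$ cuts $\Sigma$ in a smooth, properly embedded
curve, which crosses the axis only at right angles. Fix a component of the part
of this curve in $\{x_2>0\}$. Parametrize it by arc length as
$(\xi(t),\eta(t))$, oriented so that $\nu=(-\eta',\xi')$, and put
\[
u:=\frac{\xi^2+\eta^2}2,\qquad z:=\langle x,\nu\rangle=\eta\xi'-\xi\eta' .
\]
The indicator function of $E$ is non-increasing in the polar angle, so
\[
u'=\langle\nu,(-\eta,\xi)\rangle\geq0 .
\]
The component is not a closed loop, since $u$ would then be constant and no
circle about the origin lies in $\{x_2>0\}$. Its initial end is bounded, and
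hence lies on the axis. So we may take $t\in[0,\ell)$, with
\[
\eta(0)=\xi'(0)=0,\qquad\eta'(0)=1 .
\]
As $t\uparrow\ell$, either $u\to\infty$, or the curve returns to the axis and
$\eta,\xi'\to0$.

Define $\kappa$ by $\nu'=\kappa\,(\xi',\eta')$. Then
$H=\kappa+(n-2)\xi'/\eta$ for $t>0$, and $H(0)=(n-1)\kappa(0)$.
Since $\xi''=\kappa\eta'$, we have
\begin{equation}\label{flux}
(\eta^{n-2}\xi')'=\eta^{n-2}\eta'H .
\end{equation}
Consider the function
\begin{equation}\label{D}
D(t):=\left(\eta^{n-1}H-(n-1)\eta^{n-2}\xi'\right)(t)
=\int_0^t\bigl(H(t)-H(\tau)\bigr)(\eta^{n-1})'(\tau)\,d\tau ,
\end{equation}
where the second expression follows from~\eqref{flux}. For $t>0$ it satisfies
\begin{equation}\label{kappa}
(n-1)\kappa=H+(n-2)\eta^{1-n}D .
\end{equation}
Differentiating $z$, \eqref{EL} and~\eqref{D} gives
\begin{equation}\label{sys}
z'=\kappa u',\qquad H'=\bigl(\Psi'(u)\kappa+\Psi''(u)z\bigr)u',\qquad
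D'=\eta^{n-1}H' .
\end{equation}
By~\eqref{EL}, $z$ has the sign of $H-\lambda$. Thus the assertion $Hz\leq0$ is
equivalent to $H\in[0,\lambda]$.

\begin{claim}\label{trap}
Suppose that $t_0\in[0,\ell)$ satisfies $H(t_0)\notin[0,\lambda]$ and
$H(t_0)D(t_0)\geq0$. Then $D(t_0)=0$, and $u$ is constant on $[t_0,\ell)$.
\end{claim}

\begin{cproof}
Let $\epsilon\in\{\pm1\}$ be the common sign of $H(t_0)$ and $z(t_0)$, and put
$\delta:=|H(t_0)|/(n-1)>0$. We have $\epsilon\kappa(t_0)\geq\delta$,
by~\eqref{kappa} if $t_0>0$ and by $H(0)=(n-1)\kappa(0)$ otherwise.

As long as $\epsilon\kappa>0$ and $\epsilon z>0$, the functions $\epsilon z$,
$\epsilon H$ and $\epsilon D$ are non-decreasing by~\eqref{sys}. Hence
$\epsilon z\geq\epsilon z(t_0)>0$, and $\epsilon\kappa\geq\delta$
by~\eqref{kappa}. By continuity, all of this holds on the whole of $[t_0,\ell)$.

In particular $\epsilon z'\geq\delta u'$ there. Since $|z|\leq\sqrt{2u}$, the
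function $u$ is bounded. So the curve returns to the axis, and $D(t)\to0$ as
$t\uparrow\ell$. Being nonnegative and non-decreasing, $\epsilon D$ vanishes on
$[t_0,\ell)$. Now~\eqref{sys} gives $H'=0$, and then $u'=0$.
\end{cproof}

We have $D(0)=0$, and $\Sigma$ contains no sphere about the origin. Hence
Claim~\ref{trap} yields $H(0)\in[0,\lambda]$. Suppose that $H$ leaves
$[0,\lambda]$ later, and let $[0,t_1]$, with $0\leq t_1<\ell$, be the largest
initial interval on which $H\in[0,\lambda]$.

\begin{claim}\label{graph}
We have $\eta'>0$ on $[0,t_1]$.
\end{claim}

\begin{cproof}
Otherwise, let $t_*\in(0,t_1]$ be the first zero of $\eta'$.
Integrating~\eqref{flux} shows $\xi'(t_*)\geq0$, so $\xi'(t_*)=1$.
Then $z(t_*)=\eta(t_*)>0$, which contradicts $H(t_*)\leq\lambda$.
\end{cproof}

Choose $t_2\in(t_1,\ell)$ with $\eta'>0$ on $[0,t_2]$. On this interval, either
the maximum of $H$ exceeds $\lambda$ or the minimum of $H$ is negative. Let this
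extreme value be attained at $t_0$. Since $H(t_0)\neq H(0)$, the integral
in~\eqref{D} gives $D(t_0)>0$ in the first case and $D(t_0)<0$ in the second.
In both cases $H(t_0)D(t_0)>0$, contrary to Claim~\ref{trap}.
\end{proof}

The sign just obtained is the one needed in the classical monotonicity formula
\cite[\S17]{Si}. It implies that the weighted area of $\Sigma$ lies farther
from the origin than that of $\Pi$, in the following sense.

\begin{lemma}\label{dom}
Let $f$, $E$ and $\Sigma$ be as in Proposition~\ref{known}. Every
non-increasing function $\psi\colon[0,\infty)\to[0,\infty)$ satisfies
\[
\int_\Sigma\psi(|x|)\,w_f\,d\HH\leq\frac{P_f(E)}{h_n^f}\int_\Pi\psi(|x|)\,w_f\,d\HH .
\]
\end{lemma}

\begin{proof}
Let $x^\top$ be the component of $x$ tangent to $\Sigma$. By Lemma~\ref{sign},
\[
\operatorname{div}_\Sigma x^\top=n-1-H\langle x,\nu\rangle\geq n-1 .
\]
Let $\chi\geq0$ be a smooth, non-increasing, compactly supported function on
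$[0,\infty)$ which is constant near $0$. The divergence theorem for
$\chi(|x|/r)x^\top$, together with $|x^\top|\leq|x|$ and $\chi'\leq0$, gives
\begin{align*}
0&\geq\int_\Sigma\left\{(n-1)\chi\Bigl(\frac{|x|}r\Bigr)
+\frac{|x|}r\chi'\Bigl(\frac{|x|}r\Bigr)\right\}d\HH\\
&=-r^n\frac d{dr}\left\{r^{1-n}\int_\Sigma\chi\Bigl(\frac{|x|}r\Bigr)d\HH\right\}.
\end{align*}
Letting $\chi\uparrow\mathbf 1_{[0,1)}$, we see that
$\Theta(r):=\HH(\Sigma\cap B_r)/\HH(\Pi\cap B_r)$ is non-decreasing.
Hence, for all $r,R>0$,
\begin{align*}
\HH(\Sigma\cap B_R\cap B_r)&\leq\Theta(r)\,\HH(\Pi\cap B_R\cap B_r),\\
\HH(\Sigma\cap B_R\setminus B_r)&\geq\Theta(r)\,\HH(\Pi\cap B_R\setminus B_r).
\end{align*}
Let $m$ and $m_0$ be the restrictions of $w_f\HH$ to $\Sigma$ and $\Pi$. Their
total masses are $P_f(E)$ and $h_n^f$. Integrating the last two inequalities
against $-f'(R)\,dR/M_n^f$, we obtain
\[
m[B_r]\leq\Theta(r)\,m_0[B_r],\qquad
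m[\R^n\setminus B_r]\geq\Theta(r)\,m_0[\R^n\setminus B_r].
\]
Therefore $m[B_r]/P_f(E)\leq m_0[B_r]/h_n^f$. The same follows for closed
balls, and it remains to integrate over the superlevel sets of $\psi$.
\end{proof}

We now remove the regularity assumption.

\begin{proposition}\label{key}
Let $f$ satisfy {\rm(Q)} and let $a\in(0,1)$. There is a set $E$ of locally
finite perimeter in $B_{R_f}$, with $\mu_n^f[E]=a$, such that
\[
\int_{\partial^*E}\psi(|x|)\,w_f\,d\HH
\leq\frac{I[\mu_n^f](a)}{h_n^f}\int_\Pi\psi(|x|)\,w_f\,d\HH
\]
for every continuous, non-increasing $\psi\colon[0,R_f)\to[0,\infty)$, extended
by zero.
\end{proposition}

\begin{proof}
On $[0,R_f^2/2)$, the function $\Psi(u):=-\ln f(\sqrt{2u})$ is the supremum of
a sequence of non-decreasing affine functions. If $R_f<\infty$, we include the
functions $\Psi(0)+i(u-R_f^2/2)$, $i\geq1$, in the sequence. In either case we
may arrange that the first member has positive slope. Take the maximum of the
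first $j$ members, mollify it with uniform error at most $1/j$, and add $u/j$.
This produces regular functions $f_j$ with a common Gaussian majorant. Their
densities $w_j:=w_{f_j}$ converge to $w_f$ in $L^1(\R^n)$, in $L^1(\Pi)$, and
locally uniformly in $B_{R_f}$. Write $\mu:=\mu_n^f$ and $\mu_j:=\mu_n^{f_j}$.

Let $K>I[\mu](a)$. There are a set $A$ with $\mu[A]=a$ and arbitrarily small
$\varepsilon>0$ with $\mu[A^\varepsilon\setminus A]<K\varepsilon$. For such an
$\varepsilon$ and all large $j$, the coarea formula gives
\[
\int_0^\varepsilon P_{f_j}(A^t)\,dt\leq\mu_j[A^\varepsilon\setminus A]<K\varepsilon .
\]
So some $t\in(0,\varepsilon)$ satisfies $P_{f_j}(A^t)<K$, while
$|\mu_j[A^t]-a|\leq K\varepsilon+\|w_j-w_f\|_{L^1}$.
By a diagonal argument, along a subsequence there are $a_j\to a$ such that the
minimizers $E_j$ of Proposition~\ref{known} for $(f_j,a_j)$ satisfy
\[
\limsup_{j\to\infty}P_{f_j}(E_j)\leq I[\mu](a).
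\]
A further subsequence converges in $L^1_{\rm loc}(B_{R_f})$ to a set $E$ of
locally finite perimeter, and $\mu[E]=a$. For $R<R_f$, the lower semicontinuity
of the perimeter and Lemma~\ref{dom} give
\[
\int_{\partial^*E\cap B_R}\psi w_f\,d\HH
\leq\liminf_{j\to\infty}\int_{\partial E_j}\psi w_j\,d\HH
\leq\frac{I[\mu](a)}{h_n^f}\int_\Pi\psi w_f\,d\HH .
\]
Let $R\uparrow R_f$.
\end{proof}

We also need the standard passage from perimeter to boundary measure.

\begin{lemma}\label{mink}
Let $g$ satisfy {\rm(M)}, and let $E$ have locally finite perimeter in
$B_{R_g}$ and measure $\mu_n^g[E]=a\in(0,1)$. Then $I[\mu_n^g](a)\leq P_g(E)$.
\end{lemma}

\begin{proof}
Write $\mu:=\mu_n^g$. Since $g$ is non-increasing, dilating $E$ by $\alpha>1$
multiplies $P_g(E)$ by at most $\alpha^{n-1}$, and the dilated set has locally
finite perimeter in a neighborhood of $\overline{B_{R_g}}$. Dilating,
mollifying and cutting off, we find $\phi_j\in C_c^\infty(\R^n;[0,1])$ with
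$\phi_j\to\mathbf 1_E$ in $L^1(\mu)$ and
$\limsup_j\int|\nabla\phi_j|\,d\mu\leq P_g(E)$. By the coarea formula and
Sard's theorem, suitable superlevel sets $A_j$ are smooth and bounded and
satisfy
\[
\mu[A_j\triangle E]\to0,\qquad\limsup_{j\to\infty}\mu^+[A_j]\leq P_g(E).
\]
Fix $\delta>0$ and two points of $B_{R_g}$ at which $E$ has density $0$ and
$1$. For large $j$, we can make the measure of $A_j$ exactly $a$ by adding or
removing a ball of radius less than $\delta$ about one of these points. This
increases the boundary measure by $O(\delta^{n-1})$, and $\delta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{comp}]
Put $s(r):=\rho(r)r$ and $S:=s_n^\rho$. By~\eqref{rho},
\[
s'(r)=\frac{w_g(re_1)}{\rho(r)^{n-1}w_f(s(r)e_1)},\qquad
\rho(0):=\lim_{r\downarrow0}\rho(r)=\left(\frac{w_g(0)}{w_f(0)}\right)^{1/n}
=\lim_{r\downarrow0}s'(r).
\]
Thus $S$ is a $C^1$ diffeomorphism from $B_{R_g}$ onto $B_{R_f}$. Its
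differential is symmetric, with eigenvalue $s'$ in the radial direction and
$\rho$ in the orthogonal directions. Since $\rho$ is non-increasing,
$0<s'\leq\rho$.

Let $E$ be given by Proposition~\ref{key}, with outer normal $\nu$. Put
$F:=S^{-1}(E)$, so that $\mu_n^g[F]=a$, and put $\psi:=\rho\circ s^{-1}$, which
is non-increasing. As $w_g=(w_f\circ S)\det DS$, the change of variables
formula for perimeters \cite[Proposition~17.1]{Ma} gives
\begin{equation}\label{change}
P_g(F)=\int_{\partial^*E}\bigl|DS(S^{-1}x)\,\nu\bigr|\,w_f\,d\HH
\leq\int_{\partial^*E}\psi w_f\,d\HH .
\end{equation}
For a half-space through the origin, the normal is orthogonal to the radial
direction, and the same formula gives $h_n^g=\int_\Pi\psi w_f\,d\HH$.
By Lemma~\ref{mink} and Proposition~\ref{key},
\begin{equation}\label{chain}
I[\mu_n^g](a)\leq P_g(F)\leq\int_{\partial^*E}\psi w_f\,d\HH
\leq\frac{I[\mu_n^f](a)}{h_n^f}\,h_n^g ,
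\end{equation}
as required.
\end{proof}

\section{The best constant of Gaussian type}
The monotonicity of $\rho$ can be checked by counting sign changes. The
argument is familiar from the theory of stochastic orders \cite{MO}.

\begin{lemma}\label{cross}
Let $f$ and $g$ satisfy {\rm(M)}. Suppose that, for all $b,C>0$, the function
$f(br)-Cg(r)$ does not take the signs $+,-,+$ at three increasing values of
$r$. Then $\rho$ in~\eqref{rho} is non-increasing.
\end{lemma}

\begin{proof}
Suppose that $\rho(r_1)<b<\rho(r_2)$ for some $r_1<r_2$. The function
$\mu_n^f[B_{br}]-\mu_n^g[B_r]$ vanishes at $0$ and at $\infty$, is positive at
$r_1$, and is negative at $r_2$. So its derivative takes the signs $+,-,+$ in
this order. Almost everywhere, this derivative is a positive multiple of
$r^{n-1}(f(br)-Cg(r))$ for a constant $C>0$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
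Let $g(r)=\exp(-r^2/2)$. By (Q), $\ln(f(br)/g(r))$ is a concave function of
$r^2$ with values in $[-\infty,\infty)$. So Lemma~\ref{cross} shows that $\rho$
is non-increasing, and Theorem~\ref{comp} gives the first inequality
in~\eqref{two}. Since $J(1/2)=1$, a half-space through the origin attains
equality. Moreover~\eqref{h} gives
\[
h_n^f=b_n\int_{\R^n}\frac{d\gamma_n(x)}{|x|\rho(|x|)}
=\frac1{\sqrt{2\pi}}\int_{\R^{n-1}}\frac{d\gamma_{n-1}(y)}{\rho(|y|)},
\]
which is~\eqref{best}. Two assertions remain.

\begin{claim}
If $I[\mu_n^f](a)=h_n^fJ(a)$ for some $a\in(0,1)\setminus\{1/2\}$, then $\rho$
is constant.
\end{claim}

\begin{cproof}
Equality holds throughout~\eqref{chain}. Up to null sets, half-spaces are the
only sets of locally finite perimeter that attain equality in the Gaussian
isoperimetric inequality \cite{CK,CFMP}. So $F$ is a half-space, whose boundary
is at distance $d=|G^{-1}(a)|>0$ from the origin.

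The normal of $\partial F$ has a nonzero radial component everywhere, and hence
so does that of $\partial^*E=S(\partial F)$. Equality in~\eqref{change} then
forces $s'=\rho$ on $[d,\infty)$. Thus $\rho$ equals its infimum $\rho_\infty$
on this interval. Using equality in~\eqref{chain}, and then
Proposition~\ref{key} for the constant function, we get
\[
\frac{I[\mu_n^f](a)}{h_n^f}\int_\Pi\psi w_f\,d\HH
=\rho_\infty P_f(E)\leq\rho_\infty I[\mu_n^f](a).
\]
Since $\psi\geq\rho_\infty$ on $[0,R_f)$, it follows that
$\psi\equiv\rho_\infty$ there.
\end{cproof}

\begin{claim}
The second inequality in~\eqref{two} holds.
\end{claim}

\begin{cproof}
Let $\omega$ be the uniform probability measure on $B_1$. The radial map from
$\mu_n^f$ to $\omega$ stretches by the factor $\mu_n^f[B_r]^{1/n}/r$, which is
non-increasing by (M). Apply Theorem~\ref{comp} with $\omega$ as the target,
and bound $I[\omega]$ by using a half-space. This gives
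\begin{equation}\label{ball}
\frac{I[\mu_n^f](a)}{h_n^f}\leq(1-v^2)^{(n-1)/2},\qquad\text{where }\
\omega[\{x_1\geq v\}]=\min\{a,1-a\}.
\end{equation}
For $y\in[0,1)$, define $\tau=\tau(y)\geq0$ by
$e^{-\tau^2/2}=(1-y^2)^{(n+1)/2}$. Then
\[
(n+1)(1-y^2)^{(n-1)/2}\,dy=\frac\tau y\,e^{-\tau^2/2}\,d\tau ,
\]
and $\tau/y$ is increasing. So the law of $\tau(|x_1|)$ under $\omega$ has an
increasing density with respect to the law of $|x_1|$ under $\gamma_n$, and
therefore has larger tails. That is, $\min\{a,1-a\}\geq G(-\tau(v))$. Hence
\[
J(a)\geq e^{-\tau(v)^2/2}=(1-v^2)^{(n+1)/2},
\]
and the claim follows from~\eqref{ball}.
\end{cproof}

This proves the theorem.
\end{proof}

An $L$-Lipschitz image $\mu$ of a standard Gaussian measure satisfies
$I[\mu]\geq I[\gamma_1]/L$. One might hope to obtain~\eqref{best} in this way
from a map better than $s_n^\rho$. Gromov's waist theorem rules this out.

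\begin{proposition}\label{waist}
Let $f$ satisfy {\rm(Q)}, and let $\rho$ be as in Theorem~\ref{main}. Then
$L_n=\rho(0)$, and for every $m$, each map $T\colon\R^m\to\R^n$ pushing
$\gamma_m$ forward to $\mu_n^f$ has Lipschitz constant at least $L_n$.
Unless $\mu_n^f$ is a dilate of $\gamma_n$, we have $c_n^f>1/L_n$.
\end{proposition}

\begin{proof}
The first and last assertions follow from $0<s'\leq\rho\leq\rho(0)$
and~\eqref{best}. Let $T$ be $L$-Lipschitz. Adding unused variables, we may
assume $m>n$. By \cite{Gr}, every continuous $T\colon\R^m\to\R^n$ has a fiber
$Z=T^{-1}(y)$ with $\gamma_m[Z^r]\geq\gamma_n[B_r]$ for all $r>0$. Hence
\[
\gamma_n[B_r]\leq\mu_n^f[y+B_{Lr}]\leq w_f(0)L^n\operatorname{vol}(B_r).
\]
Letting $r\downarrow0$ gives $L^n\geq(2\pi)^{-n/2}/w_f(0)=\rho(0)^n$.
\end{proof}

\begin{remark}
For absolutely continuous measures, the inequality $I[\mu]\geq cI[\gamma_1]$
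passes to Euclidean products with the same constant \cite{BM}. This leads, as
in \cite{Ba}, to a statement that does not depend on the number of factors. If
$n_i\geq2$ and $f_i$ satisfies (Q) for $1\leq i\leq k$, then
\[
I\bigl[\mu_{n_1}^{f_1}\otimes\dots\otimes\mu_{n_k}^{f_k}\bigr]
\geq\Bigl(\min_ih_{n_i}^{f_i}\Bigr)J .
\]
A coordinate half-space attains equality at $a=1/2$, so it is a least-perimeter
bisection of the product.
\end{remark}

\section{Examples and the condition (Q)}
If $f=e^{-\Phi}$ satisfies (M) and is $C^1$ on $(0,R_f)$, then (Q) says that
$\Phi'(r)/r$ is non-decreasing. We first apply this to the family considered in
\cite[Section~4]{Ta}.

\begin{example}
Let $\varphi$ be positive, continuous and non-decreasing on $(0,\infty)$.
Let $\exp_\varphi$ be the inverse of $t\mapsto\int_1^t d\tau/\varphi(\tau)$,
extended by zero to the left, and put $\phi_p(r):=\exp_\varphi(-r^p/p)$.
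For $\Phi=-\ln\phi_p$,
\[
\frac{\Phi'(r)}r=\frac{\varphi(\phi_p(r))}{\phi_p(r)}\,r^{p-2}.
\]
So $\phi_p$ satisfies (Q) whenever $p\geq2$ and $\varphi(t)/t$ is
non-increasing. The latter holds if $\theta_\varphi\leq1$, in the notation of
\cite{Ta}.

For $f(r)=\exp(-r^p/p)$ with $p\geq2$, formula~\eqref{h} and
Proposition~\ref{waist} give
\[
c_n^f=\frac{\sqrt2}{p^{1/p}}\,
\frac{\Gamma(\frac n2)\,\Gamma(\frac{n-1}p)}{\Gamma(\frac{n-1}2)\,\Gamma(\frac np)},
\qquad
\frac1{L_n}=\frac{\sqrt2}{p^{1/p}}
\left(\frac{\Gamma(1+\frac n2)}{\Gamma(1+\frac np)}\right)^{1/n}.
\]
By Stirling's formula, $c_n^fL_n\to e^{1/2-1/p}$ as $n\to\infty$.
For $f(r)=[1-r^2]_+^\beta$ with fixed $\beta>0$, we find
\[
c_n^f=\sqrt2\,\frac{\Gamma(\beta+\frac n2+1)}{\Gamma(\beta+\frac{n+1}2)},
\qquad\lim_{n\to\infty}c_n^fL_n=\sqrt e .
\]
\end{example}

\begin{example}
Theorem~\ref{comp} also orders the members of these two families.
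If $2\leq q\leq p$, then $r^q/q-(br)^p/p$ is a concave function of $r^q$. By
Lemma~\ref{cross}, the normalized profile $I[\mu_n^f]/I[\mu_n^f](1/2)$ of
$f(r)=\exp(-r^p/p)$ is therefore non-decreasing in $p\in[2,\infty)$.

Next let $0<\beta\leq\beta'$. For $v<\min\{1,b^{-2}\}$, the derivative of
$(1-b^2v)^\beta/(1-v)^{\beta'}$ has the sign of
$\beta'(1-b^2v)-\beta b^2(1-v)$. This expression is non-increasing in $v$, and
it is nonnegative on $[0,1]$ if $b\leq1$. So Lemma~\ref{cross} applies, and the
normalized profile of $[1-r^2]_+^\beta$ is non-increasing in $\beta$. Up to
scale, $\beta=(N-n-2)/2$ gives the projection to $\R^n$ of the uniform measure
on a sphere in $\R^N$. Thus, along the Poincar\'e limit, the normalized
profiles are non-increasing in $N>n+2$.
\end{example}

The sharp lower bound extends to some densities that vanish at the origin.
These are not log-concave, and their radial maps from $\gamma_n$ are not
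Lipschitz.

\begin{proposition}
Let $f$ satisfy {\rm(Q)}, let $j$ be a positive integer, and put
$\tilde f(r):=r^jf(r)$. Then $I[\mu_n^{\tilde f}]\geq h_n^{\tilde f}J$ on
$(0,1)$, with equality at $1/2$.
\end{proposition}

\begin{proof}
Put $N:=n+j$. The radius $r=|x|$ has the same law under $\mu_n^{\tilde f}$ and
$\mu_N^f$, so $h_n^{\tilde f}/b_n=h_N^f/b_N$ by~\eqref{h}. In dimension
$d\in\{n,N\}$, the angle $\theta\in(0,\pi)$ between $x$ and $e_1$ is
independent of $r$ and has density $b_d\sin^{d-2}\theta$. Let $\vartheta$ be
the increasing map that carries this law for $d=N$ to the law for $d=n$.

We claim that $\sin^{N-2}\theta\leq\sin^{n-2}\vartheta(\theta)$. This is
trivial for $n=2$. For $d>2$, the variable $t=-(d-2)\ln\sin\theta$ has density
proportional to $e^{-t}(e^{2t/(d-2)}-1)^{-1/2}$. The density for $d=n$ divided
by the density for $d=N$ is decreasing, so each quantile of $t$ is smaller for
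$d=n$. This proves the claim, which means that $\vartheta'\leq b_N/b_n$. As
$b_N\geq b_n$, the map $(r,\theta)\mapsto(r,\vartheta(\theta))$ stretches
lengths in the metric $dr^2+r^2d\theta^2$ by at most $b_N/b_n$.

Let $A\subset\R^n$ have $\mu_n^{\tilde f}$-measure $a$ and finite boundary
measure. By the coarea formula and lower semicontinuity, its weighted perimeter
in $B_{R_f}\setminus\{0\}$ is at most $(\mu_n^{\tilde f})^+[A]$. The same bound
holds for its spherical symmetrization $\{\theta<\alpha(r)\}$, by
\cite[Theorem~1.1]{CPS} applied on annuli. The set
$A':=\{\vartheta(\theta)<\alpha(r)\}\subset\R^N$ has $\mu_N^f$-measure $a$.
Change variables in the $(r,\theta)$ plane as in~\eqref{change}; the axis is
$\mathcal H^{N-1}$-null and carries no perimeter. With Theorem~\ref{main} and
Lemma~\ref{mink} in dimension $N$, this gives
\[
h_N^fJ(a)\leq P_f(A')\leq\frac{b_N}{b_n}\,(\mu_n^{\tilde f})^+[A],
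\]
which is the desired inequality. A half-space through the origin attains
equality.
\end{proof}

\begin{remark}
Two natural weakenings of (Q) do not suffice for the lower bound
in~\eqref{two}.

First, log-concavity in $x$ is not enough, even when $L_n<\infty$. For
$f(r)=\exp(-r-\delta r^2/2)$, complements of large balls show that the best
constant is at most $\sqrt\delta$, while $h_n^f$ has a positive limit as
$\delta\downarrow0$.

Second, the monotonicity of $\rho$ alone is not enough. Let
$f(r)=\delta+[r-1]_+$ on $[0,2)$ and $f=0$ elsewhere. The derivative of
$\ln\mu[B_r]$ with respect to $\ln r$ is at least $n$ on $(0,2)$ for
$\mu=\mu_n^f$, and at most $n$ for $\mu=\gamma_n$. So $\rho$ is non-increasing.
Also $h_n^f\geq b_n/2$. However, the ball $B_1$ has measure $a=O(\delta)$ and
boundary measure $na$, which is less than $h_n^fJ(a)$ for small $\delta$.
\end{remark}

\end{document}
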